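# THE EXACT ORDER OF SELECTIVE OPTIMALITY CONDITIONS FOR REGULARIZED CONVEX MULTIOBJECTIVE BILEVEL PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider strong bilevel problems with jointly convex, possibly nonsmooth objectives and fixed compact convex strategy sets, regularized by $\varepsilon$-properly efficient responses. The leader has $p$ variables and $k$ objectives, and the follower has $q$ variables and $m$ objectives. We determine the least order of weighted-sum stationarity for which the leader's stationary outcomes form a Lebesgue null set in every instance. With $N=p+q-k$ and $d=\min\{p+m-1,N\}$, this order is $1$ if $d\le2$, and $\frac12\big(N+\sqrt{N^2-8(N-d)}\big)$ if $d\ge3$. Without regularization it is $\max\{N,1\}$. The lower bounds use linear leader objectives on boxes. They apply to every necessary optimality condition based on derivatives of the leader's objectives at the point, whatever it knows about the follower.

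**Keywords.** Bilevel optimization; Conjugate duality; Morse–Sard theorem; Proper efficiency; Regularization.

**2020 Mathematics Subject Classification.** 90C29, 90C46, 58K05, 91A65.

## 1. INTRODUCTION

This paper deals with the strong multiobjective bilevel problem

$$(S)\qquad v-\min_{x\in X,\ y\in\mathscr M(x)}F(x,y),$$

in which $\mathscr M(x)$ denotes the set of properly efficient solutions of

$$\mathscr P(x)\qquad v-\min_{y\in Y}f(x,y).$$

An *instance* consists of nonempty compact convex sets $X\subset\mathbb R^p$, $Y\subset\mathbb R^q$ and maps $F:\mathbb R^{p+q}\to\mathbb R^k$, $f:\mathbb R^{p+q}\to\mathbb R^m$ with convex components. The dimensions $p,q,k,m\ge1$ are fixed.

In [1], Aboussoror, Adly and Saissi obtained optimality conditions for the scalar case by regularization and conjugate duality. In [9], Lahlali, Saissi and Bouihat carried this approach over to $(S)$. They scalarize $F$ with a weight $\lambda$ and admit $\varepsilon$-properly efficient responses, which gives a problem $(S^\lambda_\varepsilon)$. Following [11], they split it into convex subproblems depending on $p+m-1$ parameters. The duals of these subproblems give first-order conditions.

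We ask how much such conditions exclude, and how much any improvement of them could exclude. The outcomes $F(x,y)$ of the solutions of $(S^\lambda_\varepsilon)$, over all $\lambda$, lie on the boundary of a convex set. Hence they form a null set in $\mathbb R^k$. We call a necessary condition *selective* if, in every instance, the outcomes of the points it accepts also form a null set.

Selectivity is a property of Morse–Sard type. In [15], Whitney constructed a function with an interval of critical values, and in [4], Bates settled the borderline Lipschitz case of Sard's theorem. In [14], Pavlica and Zajíček proved the Morse–Sard theorem for d.c. functions of two variables, which had been stated by Landis. Azagra, Ferrera and Gómez-Gil [2] treated one-sided notions of critical point. Barbet, Dambrine, Daniilidis and Rifford [3] treated minima and selections of smooth functions, with applications to optimization. These results rest on smoothness or on the dimension of the whole space. They do not exploit convexity in the follower's variables.

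The aim of this paper is to find the exact threshold for $(S^\lambda_\varepsilon)$. Set

$$n=p+q,\qquad N=n-k,\qquad d=\min\{p+m-1,N\},\qquad e=N-d,$$

and

$$\rho_*=\begin{cases}1&\text{if }d\le2,\\[2pt] \dfrac{N+\sqrt{N^2-8e}}{2}&\text{if }d\ge3.\end{cases}\tag{1.1}$$

A feasible point $z$ is stationary of order $\rho\ge1$ if, for some positive weight, the leader gains at most $o(|z'-z|^\rho)$ by moving to a feasible point $z'$. For $\varepsilon\in\operatorname{int}\mathbb R^m_+$, we prove that this condition is selective if and only if $\rho\ge\rho_*$. For $\varepsilon=0$, the threshold is $\max\{N,1\}$.

It follows that a selective necessary condition for $(S^\lambda_\varepsilon)$, based on the derivatives up to order $r\ge1$ of a $C^r$ map $F$, exists exactly when $r\ge\rho_*$. The condition may use $X$, $Y$ and $f$ without restriction. Some values are given below.

| $(p,q,k,m)$ | $\rho_*$ | least $r$ | least $r$ for $\varepsilon=0$ |
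|---|---|---|---|
| $(2,3,2,2)$ | $3$ | $3$ | $3$ |
| $(2,4,2,2)$ | $2+\sqrt2$ | $4$ | $4$ |
| $(1,100,2,2)$ | $1$ | $1$ | $99$ |
| $(1,100,2,3)$ | $97.02\ldots$ | $98$ | $99$ |

Thus a third objective for the follower can raise the required order from $1$ to $98$.

To our knowledge, the exponent (1.1) is new. It has a geometric meaning. The graph of an $\alpha$-Hölder map from $\mathbb R^d$ to $\mathbb R^e$ has dimension at most $d+(1-\alpha)e$, and for $d\ge3$ this bound equals $\rho_*$ at $\alpha=2/\rho_*$. Our example places a function of Whitney's type on such a graph. The matching upper bound combines Minty's parametrization of monotone sets [12] with an entropy count over many scales.

Section 2 contains the definitions and three lemmas. Section 3 describes the critical points of the regularized problem. Section 4 proves both bounds for that problem, and Section 5 treats $(S)$. Section 6 concludes.

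## 2. PRELIMINARIES

We write $z=(x,y)$ and $Z=X\times Y$. For two points $z,z'$, the symbol $\Delta$ denotes the value of a quantity at $z'$ minus its value at $z$. The letter $C$ denotes positive constants which may change from line to line.

2.1. **Feasible and stationary points.** Let $\Lambda=\{\mu\in\operatorname{int}\mathbb R^m_+:\sum_j\mu_j=1\}$. For $\mu\in\Lambda$, the function $v_\mu(x)=\min_{y\in Y}\mu\cdot f(x,y)$ is finite and convex on $\mathbb R^p$. Let $\varepsilon\in\mathbb R^m_+$. By the scalarization theorems of Geoffrion [7] and Liu [10], the graph of the $\varepsilon$-properly efficient responses is

$$\mathscr B_\varepsilon=\{z\in Z:\ \mu\cdot f(z)\le v_\mu(x)+\mu\cdot\varepsilon\ \text{ for some }\mu\in\Lambda\}.$$

This set is $\sigma$-compact. For $\lambda\in\operatorname{int}\mathbb R^k_+$, consider

$$(S^\lambda_\varepsilon)\qquad\min_{z\in\mathscr B_\varepsilon}\lambda\cdot F(z).$$

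**Definition 2.1.** Let $\rho\ge1$. A point $z\in\mathscr B_\varepsilon$ is *stationary of order $\rho$* if there exists $\lambda\in\operatorname{int}\mathbb R^k_+$ with the following property. For every $\eta>0$ there is $\delta>0$ such that

$$\lambda\cdot\Delta F\ge-\eta|\Delta z|^\rho\qquad\text{for all }z'\in\mathscr B_\varepsilon\text{ with }|\Delta z|<\delta.\tag{2.1}$$

The set of these points is denoted by $\Sigma^\rho_\varepsilon$.

**Remark 2.1.** i) The sets $\Sigma^\rho_\varepsilon$ decrease as $\rho$ increases, and they contain all local solutions of the problems $(S^\lambda_\varepsilon)$.

ii) For fixed $\eta$ and $\delta$, (2.1) is a closed condition on $(z,\lambda)$. Hence $\Sigma^\rho_\varepsilon$ is the projection of a Borel set, that is, an analytic set. Finite intersections and continuous images of analytic sets are analytic, and analytic sets are Lebesgue measurable [8]. This justifies our uses of Fubini's theorem.

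iii) Let $Z_0$ be the set of points that minimize $\lambda\cdot F$ over all of $Z$ for some $\lambda\in\operatorname{int}\mathbb R^k_+$. Then $F(Z_0)$ is null, since it lies on the boundary of the convex set $F(Z)+\mathbb R^k_+$.

2.2. **Two criteria for null images.** The first criterion is classical; compare [4, 13]. We recall the argument.

**Lemma 2.1.** *Let $A\subset\mathbb R^a$ be bounded, and let $\psi:A\to\mathbb R^\ell$ satisfy $|\psi(s')-\psi(s)|\le C|s'-s|^2$. If $a\le2\ell$, then $\psi(A)$ is null.*

*Proof.* We may assume that $a=2\ell$ and that $A$ is compact. The part of $A$ in a cube of side $\delta$ has an image of measure $O(\delta^a)$. Hence null sets have null images, and it suffices to consider the density points of $A$.

Let $s$ be a density point and let $j\ge1$. Every $s'\in A$ close enough to $s$ can be joined to $s$ by a chain in $A$ with $j$ steps of length at most $3|\Delta s|/j$. Thus $|\Delta\psi|\le9C|\Delta s|^2/j$.

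Given $\eta>0$, every density point therefore belongs to one of the increasing sets

$$A_i=\{s\in A:\ |\Delta\psi|\le\eta|\Delta s|^2\text{ whenever }s'\in A,\ |\Delta s|<1/i\}.$$

A covering by small cubes shows that $\psi(A_i)$ has outer measure $O(\eta^\ell)$, uniformly in $i$. Let $i\to\infty$ and then $\eta\to0$. □

Suppose now that $d\ge3$. The polynomial $\rho^2-N\rho+2e$ takes the value $4-2d<0$ at $\rho=2$, so $\rho_*>2$. Moreover, $(\rho_*-2)(\rho_*-e)=(d-2)\rho_*>0$. Hence

$$\rho_*=d+\Big(1-\frac2{\rho_*}\Big)e,\qquad\rho_*>\max\{2,e\}.\tag{2.2}$$

**Lemma 2.2.** *Let $d\ge3$. Let $A$ be a set, let $w=(s,u):A\to\mathbb R^a\times\mathbb R^e$ be bounded, and let $\psi:A\to\mathbb R$. Assume that*

i) *$s(A)$ meets $O(\delta^{-d})$ dyadic cubes of side $\delta\le1$;*

ii) *$|\Delta\psi|\le C|\Delta s|^2$ for all $z,z'\in A$;*

iii) *for all $z\in A$ and $\eta>0$ there is $\delta>0$ such that $\Delta\psi\ge-\eta|\Delta w|^{\rho_*}$ whenever $z'\in A$ and $|\Delta w|<\delta$.*

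*Then $\psi(A)$ is null.*

*Proof.* Suppose that $\psi(A)$ has outer measure greater than $\alpha>0$. Let $L>0$, to be chosen below. Let $A_j$ be the set of points at which iii) holds with $\eta=2^{-L}$ and $\delta=1/j$. These sets increase to $A$, so we can fix $j$ such that $\psi(A_j)$ has outer measure greater than $\alpha$. Exchanging the two points gives

$$|\Delta\psi|\le2^{-L}|\Delta w|^{\rho_*}\qquad(z,z'\in A_j,\ |\Delta w|<1/j).\tag{2.3}$$

Choose $t_0>0$ so that cubes of side $2^{-t_0}$ in $\mathbb R^{a+e}$ have diameter less than $1/j$. Define an increasing sequence by

$$2t_{i+1}=\rho_*t_i+L.$$

Write $[\,\cdot\,]_t$ for the dyadic cube of side $2^{-\lceil t\rceil}$ containing a given point.

Fix $J\ge1$. On $A_j$, the map $[\psi]_{2t_{J+1}}$ takes finitely many values, and at least $\alpha2^{\lceil2t_{J+1}\rceil}$ of them. Select one point for each value, and draw one of the selected points uniformly at random. Consider the random variables

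$$\mathbf s_i=[s]_{t_i},\qquad\boldsymbol\psi_i=[\psi]_{2t_{i+1}},\qquad\mathbf u=[u]_{t_J}.$$

Let $H$ denote Shannon entropy in base $2$; see [5]. For $i\le J$, each value of $\boldsymbol\psi_i$ has probability at most $2^{-2t_{i+1}}/\alpha$. Together with i) and the boundedness of $u$, this gives

$$H(\boldsymbol\psi_i)\ge2t_{i+1}-C_1,\qquad H(\mathbf s_i)\le dt_i+C_1,\qquad H(\mathbf u)\le et_J+C_1.$$

By ii), knowing $\mathbf s_{i+1}$ confines $\psi$ to an interval of length $O(2^{-2t_{i+1}})$. By (2.3), so does knowing $(\mathbf s_i,\mathbf u)$. Therefore

$$H(\boldsymbol\psi_i\mid\mathbf s_{i+1})\le C_1,\qquad H(\boldsymbol\psi_i\mid\mathbf s_i,\mathbf u)\le C_1.$$

In all five estimates, $C_1$ is independent of $L,j,t_0,i$ and $J$.

Since $\mathbf s_{i+1}$ determines $\mathbf s_i$, we have

$$H(\mathbf u\mid\mathbf s_{i+1})\le H(\boldsymbol\psi_i\mid\mathbf s_{i+1})+H(\mathbf u\mid\mathbf s_{i+1},\boldsymbol\psi_i)\le C_1+H(\mathbf u\mid\mathbf s_i,\boldsymbol\psi_i).$$

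The chain rule also gives

$$H(\mathbf u\mid\mathbf s_i)-H(\mathbf u\mid\mathbf s_i,\boldsymbol\psi_i)=H(\boldsymbol\psi_i\mid\mathbf s_i)-H(\boldsymbol\psi_i\mid\mathbf s_i,\mathbf u)\ge H(\boldsymbol\psi_i)-H(\mathbf s_i)-C_1.$$

For $1\le i\le J$, we deduce that

$$\begin{aligned}H(\mathbf u\mid\mathbf s_i)-H(\mathbf u\mid\mathbf s_{i+1})&\ge2t_{i+1}-dt_i-4C_1\\&=e(t_i-t_{i-1})+\Big(1-\frac e{\rho_*}\Big)L-4C_1.\end{aligned}$$

The equality uses (2.2) and $t_{i-1}=(2t_i-L)/\rho_*$. Since $\rho_*>e$, we may choose $L$ at the outset so that $(1-e/\rho_*)L\ge4C_1+1$. Summing over $i$, we obtain

$$et_J+C_1\ge H(\mathbf u)\ge e(t_J-t_0)+J.$$

This is false for large $J$. □

2.3. **Cantor sets with repeated digits.** The next lemma modifies the usual digit construction of examples of Whitney's type. Some digits are stored twice, early in $u$ and late in $s$.

**Lemma 2.3.** *Let $d_0\ge1$, $e_0\ge0$ and $b\ge2$ be integers, and set $\beta=\log b/\log(2b)$. Let $\kappa>0$ and $\bar\rho>\max\{\kappa,e_0\}$ satisfy*

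$$\bar\rho=d_0+(1-\kappa/\bar\rho)e_0.\tag{2.4}$$

*Then there are a compact set $K\subset[2,3]^{d_0}\times[2,3]^{e_0}$ and a surjection $\psi:K\to[0,1]$ such that, for points $w=(s,u)$ and $w'=(s',u')$ of $K$,*

$$|\Delta\psi|\le C|\Delta w|^{\beta\bar\rho},\qquad|\Delta w|^{\bar\rho}\le C|\Delta s|^\kappa.$$

*Proof.* Put $\alpha=e_0/\bar\rho\in[0,1)$. Call an index $i\ge1$ *repeated* if $\lfloor\alpha i\rfloor>\lfloor\alpha(i-1)\rfloor$. Exactly $\lfloor\alpha i\rfloor$ of the first $i$ indices are repeated. Set $\tau_i=i/\kappa$ if $i$ is repeated, and $\tau_i=i/\bar\rho$ otherwise. By (2.4), the number of indices with $\tau_i\le t$ is

$$\alpha\kappa t+(1-\alpha)\bar\rho t+O(1)=d_0t+O(1).$$

List all indices in order of nondecreasing $\tau_i$. Assign the first $d_0$ of them to the first digit places of the $d_0$ coordinates of $s$, the next $d_0$ to the second places, and so on. At most two indices share a value of $\tau_i$, so index $i$ receives place $\tau_i+O(1)$.

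If $e_0>0$, assign in the same way the repeated indices, in increasing order, to the digit places of $u$. There, a repeated index $i$ receives place $\alpha i/e_0+O(1)=i/\bar\rho+O(1)$.

For a sequence $(a_i)$ in $\{0,\dots,b-1\}$, write $a_i$ in the places assigned to $i$. Read each coordinate as a fraction in base $2b$ and add $2$. This defines a point $w$, and these points form a compact set $K$.

Two such fractions whose digits first differ at place $j$ are at distance between $\frac12(2b)^{-j}$ and $(2b)^{1-j}$. Suppose that two sequences first differ at index $i$. All indices from $i$ on occupy places at least $i/\bar\rho-O(1)$. Index $i$ occupies a place at most $i/\bar\rho+O(1)$ in $w$, and a place at most $i/\kappa+O(1)$ in $s$. Hence

$$C^{-1}(2b)^{-i/\bar\rho}\le|\Delta w|\le C(2b)^{-i/\bar\rho},\qquad|\Delta s|\ge C^{-1}(2b)^{-i/\kappa}.$$

In particular, $w$ determines the sequence. Define $\psi(w)=\sum_ia_ib^{-i}$. This map is onto $[0,1]$, and $|\Delta\psi|\le b^{1-i}=b(2b)^{-\beta i}$. Both inequalities follow. □

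## 3. THE SCALARIZED-REGULARIZED PROBLEM

We first recall the decomposition of [9]. Set $\omega(z)=(f(z),-x)\in\mathbb R^{m+p}$. For $\theta=(\mu,\tilde x)\in\Lambda\times\mathbb R^p$, define

$$g_\theta(z)=\mu\cdot f(z)+v_\mu^*(\tilde x)-\tilde x\cdot x-\mu\cdot\varepsilon=\theta\cdot\omega(z)-\inf_{\mathbb R^p\times Y}\theta\cdot\omega-\mu\cdot\varepsilon.$$

Fenchel's inequality gives $g_\theta(z)\ge\mu\cdot f(z)-v_\mu(x)-\mu\cdot\varepsilon$, with equality if $\tilde x\in\partial v_\mu(x)$. Therefore $\mathscr B_\varepsilon$ is the union of the convex sets $\{z\in Z:g_\theta(z)\le0\}$. We also put

$$G(z)=\inf_\theta g_\theta(z)=\inf_{\mu\in\Lambda}\{\mu\cdot f(z)-v_\mu(x)-\mu\cdot\varepsilon\}.$$

**Definition 3.1.** A point $z\in Z$ is *critical* if there are $\lambda\in\operatorname{int}\mathbb R^k_+$ and $\theta\in\Lambda\times\mathbb R^p$ such that

$$g_\theta(z)=G(z)=0\qquad\text{and}\qquad z\text{ minimizes }\lambda\cdot F+g_\theta\text{ over }Z.$$

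The set of critical points is denoted by $\mathrm{Crit}_\varepsilon$.

**Remark 3.1.** These are the conditions of [9, Theorem 4.3] with a positive multiplier, which we absorb into $\lambda$. The only addition is $G(z)=0$. It says that the bilevel constraint itself is active, as well as the constraint of the chosen subproblem.

**Proposition 3.1.** *If $\varepsilon\in\operatorname{int}\mathbb R^m_+$, then $\Sigma^1_\varepsilon\subset Z_0\cup\mathrm{Crit}_\varepsilon$.*

*Proof.* Let $z\in\Sigma^1_\varepsilon$, with weight $\lambda$. By convexity, $z$ minimizes $\lambda\cdot F$ over every convex subset of $\mathscr B_\varepsilon$ that contains $z$. If $G(z)<0$, then $\mathscr B_\varepsilon$ contains a neighborhood of $z$ in $Z$, and so $z\in Z_0$.

Otherwise, take $\mu$ from the definition of $\mathscr B_\varepsilon$ and $\tilde x\in\partial v_\mu(x)$. Then $g_\theta(z)=G(z)=0$, and $z$ minimizes $\lambda\cdot F$ over $Z\cap\{g_\theta\le0\}$. If $y_0$ minimizes $\mu\cdot f(x,\cdot)$ over $Y$, then $g_\theta(x,y_0)=-\mu\cdot\varepsilon<0$. Thus the Slater condition holds and a Lagrange multiplier exists. If it is zero, then $z\in Z_0$. If it is positive, we divide $\lambda$ by it and find that $z$ is critical. □

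The next proposition shows that, along suitable slices of the critical set, $F$ varies quadratically in at most $p+m-1$ parameters.

**Proposition 3.2.** *Let $\varepsilon\in\mathbb R^m_+$. Then $\mathrm{Crit}_\varepsilon\setminus Z_0$ is covered by countably many analytic sets $E$ with the following property. There are an integer $\ell\in\{1,\dots,k\}$, a set $I_1\subset\{1,\dots,k\}$ of cardinality $k-\ell$, and bounded maps $s:E\to\mathbb R^{a_1}$, $u:E\to\mathbb R^{a_2}$ such that*

$$a_1\le p+m-1,\qquad a_1+a_2\le N+\ell-1,\tag{3.1}$$

*and, for all $z,z'\in E$ with $F_{I_1}(z)=F_{I_1}(z')$,*

$$|\Delta F|\le C|\Delta s|^2,\qquad|\Delta z|\le C(|\Delta s|+|\Delta u|).\tag{3.2}$$

*Proof. Choice of coordinates.* Let $z\notin Z_0$ be critical with multipliers $(\lambda,\theta)$. By the subdifferential sum rule,

$$\lambda^\top P+\theta^\top W+\nu=0.\tag{3.3}$$

Here $P$ has rows $P_i\in\partial F_i(z)$, the matrix $W$ has rows $W_j\in\partial\omega_j(z)$, and the row vector $\nu$ is normal to $Z$ at $z$. Since $z\notin Z_0$, we have $\lambda^\top P\ne0$.

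Write $\operatorname{rank}P=k-\ell+1$. Choose $I_1$ so that $\lambda^\top P$ and the $P_i$, $i\in I_1$, form a basis of the row space of $P$. Let $R$ be the matrix consisting of these rows and $\nu$, and let $V$ be its row space.

Next, choose $I_2$ so that the $W_j$, $j\in I_2$, form a basis of the row space of $W$ modulo $V$. Finally, choose coordinate vectors, indexed by $I_3$, that complete these $W_j$ to a basis of $\mathbb R^n/V$. Put $a_1=|I_2|$ and $a_2=|I_3|$.

By (3.3), $\theta^\top W\in V$. As $\theta\neq0$, this gives $a_1\le m+p-1$. Also, $a_1+a_2=n-\dim V\le N+\ell-1$. This proves (3.1). By construction, there are matrices $M,M_1,\dots,M_5$ with

$$P=M_1R,\qquad W=MW_{I_2}+M_2R,\qquad\mathrm{Id}=M_3R+M_4W_{I_2}+M_5\mathrm{Id}_{I_3}.\tag{3.4}$$

*The countable covering.* Fix $I_1,I_2,I_3$ satisfying (3.1), an integer $L\ge1$, and a rational point $(\lambda^0,\theta^0)$. Consider all tuples $(z,\lambda,\theta,P,W,\nu,M,M_1,\dots,M_5)$ that satisfy Definition 3.1, the subgradient and normality conditions, (3.3), (3.4), and

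$$\lambda_i,\mu_j\ge1/L,\qquad|\lambda|,\|M\|,\|M_i\|\le L,\qquad|\lambda-\lambda^0|+|\theta-\theta^0|\le\eta.$$

The number $\eta>0$ will depend only on $L$ and the dimensions. These tuples form a Borel set. Let $E$ be its projection on the variable $z$. Countably many such sets cover $\mathrm{Crit}_\varepsilon\setminus Z_0$. For each $z\in E$, select one tuple and put

$$\xi=M^\top(\theta-\theta^0),\qquad s=\omega_{I_2}(z)-\xi,\qquad u=z_{I_3}.$$

*The estimates.* Let $z,z'\in E$ satisfy $\Delta F_{I_1}=0$. Until the last step, constants depend only on $L$ and the dimensions. Since $G(z)=G(z')=0$, both

$$g_\theta(z')=\theta\cdot\Delta\omega\qquad\text{and}\qquad g_{\theta'}(z)=-\theta'\cdot\Delta\omega$$

are nonnegative. Denote their sum by $\gamma$. By (3.3),

$$D:=\lambda\cdot\Delta F+\theta\cdot\Delta\omega=\lambda\cdot(\Delta F-P\Delta z)+\theta\cdot(\Delta\omega-W\Delta z)-\nu\Delta z.$$

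The vectors $\Delta F-P\Delta z$ and $\Delta\omega-W\Delta z$ are nonnegative, the last $p$ entries of the second vanish, and $-\nu\Delta z\ge0$. Hence $D\ge0$ and

$$|\Delta F-P\Delta z|+|\Delta\omega-W\Delta z|+|\nu\Delta z|\le CD.\tag{3.5}$$

Exchanging the points shows that $D'=-\lambda'\cdot\Delta F-\theta'\cdot\Delta\omega\ge0$. Thus

$$D\le D+D'\le2\eta|\Delta F|+\gamma.\tag{3.6}$$

Moreover, $|\lambda\cdot\Delta F|=|D-g_\theta(z')|\le D+\gamma$. Together with $\Delta F_{I_1}=0$ and (3.5), this gives $|R\Delta z|\le C(D+\gamma)$. Since $P=M_1R$, we get $|\Delta F|\le C(D+\gamma)$. For small $\eta$, (3.6) now implies $D\le3\gamma$. From (3.4) and (3.5), we conclude that

$$|\Delta F|+|\Delta\omega-M\Delta\omega_{I_2}|\le C\gamma,\qquad|\Delta z|\le C(\gamma+|\Delta\omega_{I_2}|+|\Delta u|).\tag{3.7}$$

By symmetry, (3.7) also holds with $M'$ in place of $M$. Therefore

$$\gamma=(\theta-\theta^0)\cdot\Delta\omega-(\theta'-\theta^0)\cdot\Delta\omega\le-\Delta\xi\cdot\Delta\omega_{I_2}+C\eta\gamma.$$

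For small $\eta$, this yields $\gamma\le-2\Delta\xi\cdot\Delta\omega_{I_2}$. As in Minty's parametrization, we expand the square:

$$|\Delta s|^2=|\Delta\omega_{I_2}|^2-2\Delta\xi\cdot\Delta\omega_{I_2}+|\Delta\xi|^2\ge|\Delta\omega_{I_2}|^2+\gamma.$$

Since $s$ is bounded, (3.2) follows from (3.7). □

## 4. OPTIMALITY CONDITIONS FOR THE SCALARIZED-REGULARIZED PROBLEM

4.1. **Orders that suffice.** The inequality $d\le2$ means that $p+m\le3$ or $p+q\le k+2$. In this range, first-order conditions are selective.

**Theorem 4.1.** *Let $d\le2$. In every instance, $F(\mathrm{Crit}_\varepsilon)$ is null for each $\varepsilon\in\mathbb R^m_+$, and $F(\Sigma^1_\varepsilon)$ is null for each $\varepsilon\in\operatorname{int}\mathbb R^m_+$.*

*Proof.* Let $E$ be as in Proposition 3.2. By (3.1), $a_1\le d+\ell-1\le2\ell$. On each slice where $F_{I_1}$ is constant, (3.2) shows that the other $\ell$ components of $F$ form a function of $s$ to which Lemma 2.1 applies. By Fubini's theorem, $F(E)$ is null. We conclude with Remark 2.1 iii) and Proposition 3.1. □

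**Theorem 4.2.** *Let $d\ge3$, $\varepsilon\in\operatorname{int}\mathbb R^m_+$ and $\rho\ge\rho_*$. Then $F(\Sigma^\rho_\varepsilon)$ is null in every instance.*

*Proof.* By Proposition 3.1, it suffices to show that $F(E\cap\Sigma^{\rho_*}_\varepsilon)$ is null for each set $E$ of Proposition 3.2. After renumbering, write $F=(F_{I_1},\chi,\psi)$, where $\chi$ has $\ell-1$ components and $\psi=F_k$. Fix $c\in\mathbb R^{k-\ell}$. For $c'\in\mathbb R^{\ell-1}$, put

$$A_{c'}=\{z\in E\cap\Sigma^{\rho_*}_\varepsilon:\ F_{I_1}(z)=c,\ \chi(z)=c'\}.$$

By Fubini's theorem, we need only show that $\psi(A_{c'})$ is null for almost every $c'$.

Set $a_0=a_1-\ell+1$. We claim that, for almost every $c'$, the set $s(A_{c'})$ meets $O(\delta^{-a_0})$ dyadic cubes of side $\delta\le1$. This is clear if $\ell=1$.

Let $\ell\ge2$. The set $s(E)$ meets $O(\delta^{-a_1})$ such cubes. For each cube, consider the points of $E\cap\{F_{I_1}=c\}$ that $s$ maps into it. By (3.2), their values of $\chi$ lie in a ball of radius $C\delta^2$. Let $n_\delta(c')$ be the number of these balls that contain $c'$. Summing over dyadic $\delta\le1$, we obtain

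$$\int\sum_\delta\delta^{a_0}n_\delta(c')\,dc'\le C\sum_\delta\delta^{a_0-a_1+2(\ell-1)}=C\sum_\delta\delta^{\ell-1}<\infty.$$

The integrand is finite almost everywhere, which proves the claim.

By (3.1), $a_0\le d$ and $a_0+a_2\le N$. If $a_2>e$, move $a_2-e$ coordinates from $u$ to $s$. The covering exponent then becomes at most $a_0+a_2-e\le d$. If $a_2<e$, append zero coordinates to $u$. Both changes preserve (3.2), up to the constant. Hence assumptions i) and ii) of Lemma 2.2 hold on $A_{c'}$.

On this set, $\lambda\cdot\Delta F=\lambda_k\Delta\psi$ for every $\lambda$. Thus (2.1) and the second inequality of (3.2) give assumption iii). Lemma 2.2 completes the proof. □

4.2. **Orders that do not suffice.** Let $d\ge3$ and $1\le\rho<\rho_*$. In Lemma 2.3, take $(d_0,e_0)=(d,e)$ and $\kappa=2/\beta$, and let $\bar\rho$ be the larger root of $\bar\rho^2-N\bar\rho+\kappa e=0$. As $b\to\infty$, we have $\beta\to1$ and $\bar\rho\to\rho_*$. By (2.2), the lemma applies for large $b$, and $\sigma=\beta\bar\rho$ exceeds $\max\{\rho,2\}$. We obtain $K\subset[2,3]^N$ and a surjection $\psi:K\to[0,1]$ with

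$$|\Delta\psi|\le C_0|\Delta w|^\sigma,\qquad|\Delta w|^\sigma\le C_0|\Delta s|^2.\tag{4.1}$$

We extend $\psi$ to a function whose nonconvexity is confined to the $d$ variables $s$. Put $Q=[1,4]^N$.

**Lemma 4.1.** *There are constants $A,C_2>0$ and a function $\varphi:\mathbb R^N\to\mathbb R$ such that $\varphi(w)+A|s|^2$ is convex, $\varphi=\psi$ on $K$, and*

$$\varphi(w')\ge\psi(w)-C_2|w'-w|^\sigma\qquad(w\in K,\ w'\in Q).\tag{4.2}$$

*Proof.* Let $\zeta=(\zeta_s,\zeta_u)$ be a finitely supported random point of $K$, with mean $\bar w=(\bar s,\bar u)$. Let $\zeta'$ be an independent copy. By Jensen's inequality and (4.1),

$$\mathbb E|\zeta-\bar w|^\sigma\le\mathbb E|\zeta-\zeta'|^\sigma\le2C_0\big(\mathbb E|\zeta_s|^2-|\bar s|^2\big).$$

Set $C_2=2^{\sigma-1}C_0$ and $A=2C_0C_2$. For $w\in K$, we have $\psi(\zeta)\ge\psi(w)-C_2|\zeta-\bar w|^\sigma-C_2|\bar w-w|^\sigma$. Hence

$$\mathbb E\big[\psi(\zeta)+A|\zeta_s|^2\big]\ge\psi(w)-C_2|\bar w-w|^\sigma+A|\bar s|^2.\tag{4.3}$$

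As a function of $\bar w\in Q$, the right-hand side has a Lipschitz constant $L$ independent of $w$. Define

$$\Phi(w')=\inf_\zeta\Big\{\mathbb E\big[\psi(\zeta)+A|\zeta_s|^2\big]+L|w'-\mathbb E\zeta|\Big\}.$$

This function is finite on $\mathbb R^N$, and mixing distributions shows that it is convex. By (4.3), $\varphi=\Phi-A|s|^2$ satisfies (4.2). Constant choices of $\zeta$ give $\varphi\le\psi$ on $K$, and (4.2) gives the reverse inequality. □

**Theorem 4.3.** *Let $d\ge3$, $\varepsilon\in\operatorname{int}\mathbb R^m_+$ and $1\le\rho<\rho_*$. There are $\sigma>\rho$, $C_2>0$ and an instance, with boxes $X,Y$ and linear $F$, having the following property. For every $\tau\in[0,1]$, there is a set $\Xi_\tau\subset\mathscr B_{\tau\varepsilon}\cap\operatorname{int}Z$ such that*

i) *$F(\Xi_\tau)$ has nonempty interior, and almost every point of it is dominated by another feasible outcome;*

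ii) *with $\lambda=(1,\dots,1)$,*

$$\lambda\cdot F(z')\ge\lambda\cdot F(z)-C_2|z'-z|^\sigma\qquad(z\in\Xi_\tau,\ z'\in\mathscr B_{\tau\varepsilon});\tag{4.4}$$

iii) *$\Xi_\tau\subset\mathrm{Crit}_{\tau\varepsilon}$.*

*In particular, $F(\Sigma^\rho_\varepsilon)$ has nonempty interior.*

*Proof. The instance.* Write $z=(w,c,t)\in\mathbb R^N\times\mathbb R^{k-1}\times\mathbb R$, with $w=(s,u)$. Let $x$ consist of the first $p$ coordinates of $z$, and $y$ of the last $q$. In particular, the follower controls $t$. Put

$$\bar t=2+\max_Q|\varphi|,\qquad Z=Q\times[0,1]^{k-1}\times[-\bar t,\bar t],$$

and

$$F(z)=\Big(c_1,\dots,c_{k-1},\ t-\sum_{i<k}c_i\Big).\tag{4.5}$$

Then $\lambda\cdot F(z)=t$. The function

$$\Psi(z)=A|s|^2+(\varphi(w)-t)_+=\max\{A|s|^2,\ \Phi(w)-t\}$$

is convex on $\mathbb R^n$. The follower controls $h=\max\{d-p,0\}\le m-1$ coordinates of $s$. Define

$$f_j(z)=\varepsilon_j\big(\Psi(z)-10mA\,s_{p+j}\big)\quad(j\le h),\qquad f_j(z)=\varepsilon_j\Psi(z)\quad(j>h).$$

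*Feasibility.* The formula $\pi_j=\mu_j\varepsilon_j/(\mu\cdot\varepsilon)$ defines a bijection $\mu\mapsto\pi$ of $\Lambda$. Up to an additive constant depending on $\mu$,

$$\frac{\mu\cdot f(z)}{\mu\cdot\varepsilon}=A\sum_{i\le\min\{p,d\}}s_i^2+A\sum_{j\le h}(s_{p+j}-5m\pi_j)^2+(\varphi(w)-t)_+.\tag{4.6}$$

The follower can cancel the last term by raising $t$ to $\bar t$. Therefore, on $Z$,

$$\frac{\mu\cdot f(z)-v_\mu(x)}{\mu\cdot\varepsilon}\ge(\varphi(w)-t)_+.\tag{4.7}$$

Equality holds if $\pi_j=s_{p+j}/(5m)$ for all $j\le h$. Such a $\pi\in\Lambda$ exists, because $h<m$ and these numbers are positive with sum less than $1$. Hence

$$\mathscr B_{\tau\varepsilon}=\{z\in Z:\ t\ge\varphi(w)-\tau\}.$$

Set

$$\Xi_\tau=\{(w,c,\psi(w)-\tau):\ w\in K,\ c\in(0,1)^{k-1}\}.$$

*Property i).* Since $\psi(K)=[0,1]$, the set $F(\Xi_\tau)$ is the image of $(0,1)^{k-1}\times[-\tau,1-\tau]$ under an invertible linear map. Each point of $\Xi_\tau$ with $\psi(w)>0$ is dominated by a point with the same $c$ and with $\psi=0$.

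*Property ii).* By (4.2), $t'-t\ge\varphi(w')-\psi(w)\ge-C_2|z'-z|^\sigma$.

*Property iii).* Let $z\in\Xi_\tau$, and choose $\mu$ as above, so that equality holds in (4.7). Then $G(z)=0$ for the tolerance $\tau\varepsilon$. Put $\tilde x_i=2A(\mu\cdot\varepsilon)s_i$ for $i\le\min\{p,d\}$, and $\tilde x_i=0$ otherwise. By (4.6),

$$\frac{g_\theta(z')}{\mu\cdot\varepsilon}=A|s'-s|^2+(\varphi(w')-t')_+-\tau\qquad(z'\in\mathbb R^n).\tag{4.8}$$

Thus $g_\theta(z)=0$. For $z'$ near $z$,

$$t'+\frac{g_\theta(z')}{\mu\cdot\varepsilon}\ge\varphi(w')-\tau\ge t-C_2|z'-z|^\sigma.$$

The left-hand side is convex and equals $t$ at $z$. Since $\sigma>1$, it attains its minimum over $\mathbb R^n$ at $z$. Hence $z$ is critical with weight $(\mu\cdot\varepsilon)\lambda$. □

4.3. **Arbitrary necessary conditions.** The example limits every necessary condition of a given order, however it is derived.

**Definition 4.1.** Fix $\varepsilon\in\mathbb R^m_+$ and an integer $r\ge1$. A *necessary condition of order $r$* is any property of

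$$\big(X,Y,f,\lambda,z,F(z),DF(z),\dots,D^rF(z)\big)$$

that holds whenever $F$ is convex and of class $C^r$ and $z$ solves $(S^\lambda_\varepsilon)$. It is *selective* if, in every instance with $F$ of class $C^r$, the feasible points that satisfy it for some $\lambda\in\operatorname{int}\mathbb R^k_+$ have a null image under $F$.

**Theorem 4.4.** *Let $\varepsilon\in\operatorname{int}\mathbb R^m_+$. A selective necessary condition of order $r\ge1$ exists if and only if $r\ge\rho_*$. The least such order is*

$$\begin{cases}1&\text{if }d\le2,\\N&\text{if }d\ge3\text{ and }N\le2d-2,\\N-1&\text{if }d\ge3\text{ and }N\ge2d-1.\end{cases}$$

*Proof.* For $F$ of class $C^r$, stationarity of order $r$ at $z$ is unchanged when $F$ is replaced by its Taylor polynomial of degree $r$ at $z$. It is therefore a necessary condition of order $r$. By Theorems 4.1 and 4.2, it is selective when $r\ge\rho_*$.

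Let $r<\rho_*$, and take the instance of Theorem 4.3 with $\rho=r$. For $z\in\Xi_1$, set

$$\widetilde F_i(z')=F_i(z')+C_2|z'-z|^\sigma,\qquad i=1,\dots,k.$$

Since $\sigma>r$, the map $\widetilde F$ is convex and of class $C^r$, and it agrees with $F$ at $z$ up to order $r$. By (4.4), $z$ solves $(S^\lambda_\varepsilon)$ for $\widetilde F$. Every necessary condition of order $r$ must therefore accept $z$ for $F$ as well. Since $F(\Xi_1)$ has nonempty interior, no such condition is selective.

Finally, let $d\ge3$. At $N-2$, $N-1$ and $N$, the polynomial $\rho^2-N\rho+2e$ takes the values $4-2d<0$, $N+1-2d$ and $2e\ge0$, respectively. This determines $\lceil\rho_*\rceil$. □

## 5. OPTIMALITY CONDITIONS FOR PROBLEM $(S)$

In this section, $\varepsilon=0$.

5.1. **The multiplier rule.** The conditions in the conclusion of [9, Theorem 5.1] require, at a point $z\in Z$, positive weights $\lambda,\mu$, a number $\bar\beta>0$, a vector $\tilde x$, and subgradients $P_i\in\partial F_i(z)$ such that

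$$(\mu\cdot f)^*(\tilde x,0)+\mu\cdot f(z)=\tilde x\cdot x,\qquad(\tilde x,0)-\frac1{\bar\beta}\sum_i\lambda_iP_i\in\partial(\mu\cdot f)(z).\tag{5.1}$$

**Theorem 5.1.** *The outcomes of the points satisfying (5.1) form a null set in every instance if and only if $p+m\le3$ or $p+q\le k+2$.*

*Proof.* After rescaling, we may assume that $\mu\in\Lambda$. Then (5.1) says that $z$ minimizes both $\theta\cdot\omega$ and $\lambda\cdot F+\bar\beta\,\theta\cdot\omega$ over $\mathbb R^n$. The first property gives $g_\theta(z)=0$. Since $G\ge0$ on $Z$, the point $z$ is critical. If $d\le2$, Theorem 4.1 applies.

If $d\ge3$, take the instance of Theorem 4.3 with $\tau=0$. By (4.8) and the argument following it, every point of $\Xi_0$ has both minimizing properties. □

5.2. **The exact order without regularization.** The upper bound in the next theorem is a standard dimension count, in the spirit of [13]. The lower bound shows that convexity of the data does not improve this count when $\varepsilon=0$.

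**Theorem 5.2.** *Let $\rho\ge1$. The set $F(\Sigma^\rho_0)$ is null in every instance if and only if $\rho\ge N$. For $\varepsilon=0$, a selective necessary condition of order $r\ge1$ exists if and only if $r\ge N$.*

*Proof. Sufficiency.* Let $z\in\Sigma^1_0\setminus Z_0$, with weight $\lambda$. The locally Lipschitz convex function $\lambda\cdot F$ decreases at a linear rate in an open cone of directions at $z$. By (2.1), a truncated cone with vertex $z$ contains no other feasible point. We may choose its axis, aperture and radius from fixed countable sets.

Points with the same choices, lying in a small enough ball, project in a bi-Lipschitz way along the axis. Hence $\Sigma^1_0\setminus Z_0$ is covered by countably many compact sets $E$ with finite Hausdorff measure $\mathcal H^{n-1}(E)$.

If $N\le0$, then $k>n-1$ and $F(E)$ is null. Let $N\ge1$ and $\rho\ge N$, and put $E_c=E\cap\{(F_1,\dots,F_{k-1})=c\}$. Eilenberg's inequality [6, 2.10.25] gives

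$$\int^*\mathcal H^N(E_c)\,dc\le C\,\mathcal H^{n-1}(E).$$

Thus $\mathcal H^N(E_c)$ is finite for almost every $c$.

Given $\eta>0$, the set $E_c\cap\Sigma^\rho_0$ is an increasing union of sets $A_j$ on which $|\Delta F_k|\le\eta|\Delta z|^N$ whenever $|\Delta z|<1/j$. Hence $F_k(A_j)$ has outer measure at most $C\eta\,\mathcal H^N(E_c)$. Let $j\to\infty$ and then $\eta\to0$, and apply Fubini's theorem.

*Necessity.* Let $1\le\rho<N$. Apply Lemma 2.3 with $d_0=1$, $e_0=N-1$, small $\kappa$ and large $b$. We can take $\bar\rho$ close to $N$, so that $\sigma=\beta\bar\rho>\rho$. Then $|\Delta\psi|\le C_2|\Delta w|^\sigma$ on $K$ for some $C_2$, and distinct points of $K$ have distinct first coordinates. The function

$$\tilde\psi(w')=\max_{w\in K}\{\psi(w)-C_2|w'-w|^\sigma\}$$

equals $\psi$ on $K$, is at most $1$, and has a Lipschitz constant $L$ on $Q=[1,4]^N$.

Put $\bar t=1+L\operatorname{diam}Q$ and $Z=Q\times[0,1]^{k-1}\times[0,\bar t]$. Split $z=(w,c,t)$ into $x$ and $y$ as before, and define $F$ by (4.5). Consider the compact set

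$$\Gamma=\{(w,c,\psi(w)):\ w\in K,\ c\in[0,1]^{k-1}\}\cup\{z\in Z:\ t=\bar t\}.$$

Let every $f_j$ equal the finite convex function

$$\Psi_0(z)=\min_\zeta\big\{\mathbb E\zeta_1^2+9|z-\mathbb E\zeta|\big\},$$

where $\zeta$ ranges over the finitely supported random points of $\Gamma$. The minimum is attained, because the pairs $(\mathbb E\zeta,\mathbb E\zeta_1^2)$ form the convex hull of a compact set.

The function $z_1^2$ is $8$-Lipschitz on $Z$. For $z\in Z$ and an optimal $\zeta$, it follows that

$$\Psi_0(z)-z_1^2\ge\operatorname{Var}\zeta_1+|z-\mathbb E\zeta|\ge0.$$

Hence $\Psi_0(z)=z_1^2$ exactly when $z$ is a convex combination of points of $\Gamma$ with first coordinate $z_1$. Since $\Gamma$ contains the face $t=\bar t$, we have $v_\mu(x)=x_1^2$ on $X$. Thus $\mathscr B_0$ is the set of these convex combinations.

We claim that $t'\ge\tilde\psi(w')$ for every $z'=(w',c',t')\in\mathscr B_0$. If no point of $K$ has first coordinate $z_1'$, then $t'=\bar t\ge1$. Otherwise, exactly one $w\in K$ does. All points of $\Gamma$ with that first coordinate then lie in the convex set

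$$\{(w'',c'',t''):\ t''\ge\psi(w)+L|w''-w|\}.$$

So does $z'$, and the claim follows from the Lipschitz bound on $\tilde\psi$.

Consequently, all points $(w,c,\psi(w))$ with $w\in K$ and $c\in[0,1]^{k-1}$ are feasible and satisfy the inequality in (4.4) on $\mathscr B_0$. Their outcomes contain an open set. This proves the first assertion. The second follows by the argument of Theorem 4.4. □

## 6. CONCLUSION

For jointly convex data, we have determined the order that a necessary condition for $(S^\lambda_\varepsilon)$ must have to reject almost every outcome of the leader. If $p+m\le3$ or $p+q\le k+2$, the duality conditions of [9] already do so, once complementarity is imposed on the bilevel constraint itself. In all other dimensions, no first-order refinement does so for every instance. The exact stationarity exponent is then $\rho_*\in(N-2,N]$, and regularization saves at most one derivative.

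The lower-level objectives in our examples are nonsmooth. We have not determined the threshold under prescribed smoothness of $f$ and of the strategy sets.
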